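# Constructing Concrete Instances of the Maximum Independent Set Problem with a 1/2 − ε versus ε Gap for Linear-Degree Sum-of-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $\varepsilon>0$, we deterministically construct an infinite sequence of bounded-degree graphs whose independence ratio is at most $\varepsilon$, while sum-of-squares refutation of degree $cN$ proves no bound below $1/2-\varepsilon$. Here $N$ is the number of vertices, and $c>0$ and the maximum degree depend only on $\varepsilon$. The value $1/2$ and the linear order of the refutation degree are best possible. Two variants share features of sparse random graphs. One has logarithmic girth and keeps the gap against degree $N^{1-\delta}$, for any fixed $\delta>0$. The other has any fixed girth, any sufficiently large fixed maximum degree $d$, and a gap of factor $d^{1-o(1)}$ against linear degree.

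## Introduction

Random instances of optimization problems are often hard to refute: the optimum is small, but the known methods cannot certify this efficiently. A probabilistic argument does not say which instances are hard. For the maximum independent set problem (MIS), Shiraishi and Takahashi [1] gave a concrete sequence, the inverse graphs modulo a prime. On these graphs their cycle-chain refutation asymptotically gives only the bound $1/2$ on the independence ratio, whereas an eigenvalue estimate gives $0.499975$. This leaves room both in the size of the gap and in the strength of the method that fails.

A far stronger method is sum-of-squares (SoS) refutation. Grigoriev [2] and Schoenebeck [3] showed that it needs linear degree on random linear equations. This gives random graphs with ratios $1/4$ versus $1/8+\varepsilon$, and Tulsiani [4] obtained further gaps by reductions. Explicit hard equations were found by Dinur, Filmus, Harsha and Tulsiani [5], and at linear degree by Hopkins and Lin [6]. Golowich and Kaufman [7] made them strongly explicit.

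Standard reductions [8,9] turn these equations into explicit graphs with a gap of any constant factor at linear degree. However, the ratio certified by SoS then tends to zero along with the true one. Pelleriti and Pokutta [10] recently proved a related constant-factor bound for all small semidefinite formulations of weighted MIS on an explicit graph. The extreme gap, $1/2-\varepsilon$ versus $\varepsilon$, was shown to be NP-hard in a preprint of OpenAI [11]. That reduction raises the instance size to a power growing with $1/\varepsilon$. A lower bound carried through it therefore reaches only a small power of $N$.

In this paper we attain the extreme gap on explicit bounded-degree graphs against SoS of linear degree. We know of no earlier deterministic construction that does so. We use the equations of [6,7], placed on a group from [12,13], and we define vertices by sums of weight tables as in [11]. The main new step, Proposition 4, is a rigidity property of local solutions in large characteristic. It replaces the product structure of [11] and keeps the size linear. We first bound the possible refutations from below, and then bound the true optimum from above.

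## Maximum independent set problem

A set of vertices is *independent* if it contains no edge. For a simple graph on $N$ vertices, let $N^*$ be the largest size of such a set. The *independence ratio* is $N^*/N$. A *refutation* is a certificate of an upper bound on $N^*$. The *girth* is the length of a shortest cycle.

## Sum-of-squares refutation

Give each vertex a variable $y_v$. A *pseudo-expectation* of degree $D\ge2$ is a linear functional $\tilde E$ on real polynomials of degree at most $D$ such that:

- $\tilde E1=1$, and $\tilde Ef^2\ge0$ whenever $\deg f\le D/2$;
- $\tilde E$ vanishes on the multiples of $y_v^2-y_v$, and of $y_uy_v$ for edges $uv$.

Let $N_D$ be the largest value of $\tilde E\sum_vy_v$. No SoS refutation of degree $D$ proves a bound below $N_D$.

A small constant degree already implies the edge and odd-cycle inequalities [14]. From that degree on, $\lfloor N_D\rfloor$ is at most the cycle-chain bound $N_{\rm cc}$ of [1].

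Two facts limit any lower bound. First, degree $2N$ gives $N^*$ exactly. Second, a maximal matching misses at most $N^*$ vertices, so the edge inequalities give $N_D\le(N+N^*)/2$.

## Construction of the graph sequence

Fix $0<\varepsilon<1/4$ and put
$$\gamma=\tfrac12e^{-64/\varepsilon^4},\quad m=\lceil80\varepsilon^{-4}\gamma^{-3}\rceil,\quad n=2m,\quad t=\varepsilon\sqrt m,\quad \kappa=\frac\varepsilon4\Big(\frac{\varepsilon\gamma}{4n}\Big)^n .$$
Choose primes $p>q\ge(16n^4/\kappa)^2$. The sequence is indexed by an integer $s\ge2$, and no constant depends on $s$.

*The sites.* Consider $m\times m$ matrices over $\mathbb F_q[X]/(X^s)$, with indices modulo $m$ and matrix units $E_{ij}$. Let
$$K_i=\{1+aXE_{i,i+1}:a\in\mathbb F_q\},\qquad G=\langle K_1,\dots,K_m\rangle,\qquad U_i=\langle K_j:j\ne i\rangle .$$
The order of $G$ is a power of $q$, $\log|G|=\Theta(s)$, and $|U_i|\le q^{m(m-1)/2}$ (Supplement A).

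We call the elements of $G$ *sites*. A *panel* is a coset $K_ig$ or $gK_i$. There are thus $n$ *directions*, each of which partitions $G$ into panels of size $q$. Distinct sites in a common panel are at distance one, and $B(g,r)$ denotes a ball in the resulting graph metric.

*The equations.* For a constant $\ell$, let $a_1,\dots,a_\Delta$ list the $\Delta=q^{m\ell}$ products in $(K_1K_2\cdots K_m)^\ell$, with multiplicity. Supplement B fixes $\ell$ and two linear codes $C_1,C_2\subset\mathbb F_p^\Delta$. Write $C_1\otimes C_2$ for the matrices with columns in $C_1$ and rows in $C_2$.

A *configuration* $x$ assigns to each site a pair $x_g=(x_g^0,x_g^1)$ in $\Sigma=(C_1\otimes C_2)^2$. The equations are
$$x^0_g(\alpha,\beta)+x^1_{a_\alpha ga_\beta}(\alpha,\beta)=1\qquad(g\in G,\ 1\le\alpha,\beta\le\Delta).\tag{1}$$
A *local solution* on $B\subset G$ is an element of $\Sigma^B$ that satisfies every equation whose sites lie in $B$.

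*The graph.* Let $R$ be the constant from Proposition 4 below. The *window* $W_i(g)$ consists of the sites within distance $R$ of $U_igU_i$. It contains $B(g,R)$ and has at most $b=q^{m^2}(nq)^R$ sites. Multiplying $g$ on either side by an element of $K_j$ preserves every window except possibly $W_j(g)$.

The local solutions on a window are its *labels*. Number them lexicographically, using fixed orders on matrices and on $\Sigma$. There are at most $b'=|\Sigma|^b$ of them.

Let $J$ be the set of midpoints of the $m$ equal subintervals of $[-1,1]$. A vertex of the graph $\mathcal G_s$ is a pair $v=(g,h)$ with $g\in G$ and $h\in J^{m\times b'}$. Its *score* on a configuration is
$$H_{g,h}(x)=\sum_{i=1}^m h\big(i,\,x|_{W_i(g)}\big),$$
where a term is zero if $x|_{W_i(g)}$ is not a label. Two distinct vertices $u,v$ are adjacent if a window of $u$ meets a window of $v$ and
$$H_u(x)+H_v(x)\le2t\quad\text{for every configuration }x.$$

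We have $N=m^{mb'}|G|$. All windows of $g$ lie within a bounded distance of $g$, so the maximum degree is bounded. Listing the neighbors of a vertex takes a bounded number of matrix multiplications and comparisons, hence time $\mathrm{polylog}\,N$. Enumerating $G$ by breadth-first search gives the whole graph in time $N\,\mathrm{polylog}\,N$.

**Theorem 1.** *For every fixed $0<\varepsilon<1/4$ there is $c>0$ such that, for all large $s$, the graph $\mathcal G_s$ satisfies*
$$N_{cN}/N\ \ge\ \tfrac12-\varepsilon,\tag{2}$$
$$N^*/N\ \le\ \varepsilon.\tag{3}$$

The next two theorems are deduced from this construction in Supplements C and D.

**Theorem 2.** *For every fixed $0<\varepsilon<1/4$ there are $C,\eta>0$ with the following property. Given integers $L\ge3$ and $D\ge2$, one can construct, deterministically and in time polynomial in $N$, a graph of girth at least $L$ with $D\le N\le C^LD$, of either of these kinds:*

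*(i) maximum degree at most $C$, $\ N_D/N\ge\frac12-\varepsilon$, and $N^*/N\le\varepsilon$;*

*(ii) maximum degree at most $3$, $\ N_D/N\ge\frac12-\varepsilon\eta$, and $N^*/N\le\frac12-\eta$.*

For fixed $\delta>0$ and large $D$, the choice $L=\lfloor\delta\log_CD\rfloor$ gives girth $\Omega(\log N)$ and $D\ge N^{1-\delta}$.

**Theorem 3.** *For every fixed $0<\eta<1$ there is $C$ such that the following holds for all fixed $d\ge C$ and $L\ge3$. There are $c>0$ and an infinite sequence of graphs, constructible in deterministic polynomial time, with maximum degree at most $d$, girth at least $L$, and*
$$N_{cN}/N\ge d^{-\eta},\qquad N^*/N\le C(\ln d)^2/d .$$

We need two properties of (1), proved in Supplement B. There are constants $\mu>0$ and $Q\ge1$, independent of $R$, such that:

**(E1)** Every configuration violates more than a fraction $\mu$ of the equations.

**(E2)** Suppose a linear combination of at most $\mu|G|$ equations reads $\psi(x)=z$, where the linear form $\psi$ on $\Sigma^G$ depends on $k$ sites. Then $\psi(x)=z$ is also a combination of at most $Qk$ equations.

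## Part 1: Lower bound on refutation

We follow [2,3,6]. Put $k_0=\mu|G|/(2Q)$. Call a linear form $\psi$ *derivable with value $z$* if it depends on at most $k_0$ sites and $\psi(x)=z$ is a combination of at most $Qk_0$ equations.

The value is unique, by (E2) with $k=0$ applied to the difference of two derivations. Also by (E2), a sum or difference of two derivable forms is derivable, with the corresponding value, whenever it depends on at most $k_0$ sites.

Let $\omega=e^{2\pi i/p}$. The characters $\omega^\psi$ are a basis of the functions on $\Sigma^G$. Define $\tilde E\omega^\psi=\omega^z$ if $\psi$ is derivable with value $z$, and $\tilde E\omega^\psi=0$ otherwise. This functional is real on real functions, and $\tilde E1=1$.

Among forms on at most $k_0/2$ sites, having a derivable difference is an equivalence relation. The matrix $(\tilde E\omega^{\psi-\psi'})$ is block diagonal for this relation. Within a block its entries are $\omega^{z(\psi)}\overline{\omega^{z(\psi')}}$, where $z(\psi)$ is the value of the difference between $\psi$ and a fixed representative. Hence $\tilde E|f|^2\ge0$ whenever $f$ is a sum of functions of at most $k_0/2$ sites each.

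In particular, on any set of at most $k_0/2$ sites, $\tilde E$ is the expectation of a probability distribution. An equation $\psi=1$ of (1) inside that set has $\tilde E\omega^{\psi-1}=1$. The distribution is therefore supported on local solutions.

Now suppose each vertex of some graph is given a function $y_v:\Sigma^G\to\{0,1\}$ of at most $e$ sites, with $y_uy_v=0$ on every edge. Substituting these functions gives a pseudo-expectation, so
$$N_D\ge\sum_v\tilde Ey_v\qquad(2\le D\le k_0/e).\tag{4}$$

For $\mathcal G_s$ take $y_v(x)=\mathbf 1[H_v(x)>t]$ and $e=mb$. Adjacent vertices cannot both score above $t$. If $x$ is a local solution on the union of the windows of $g$ and $h$ is uniform, then $H_{g,h}(x)$ is a sum of $m$ independent uniform elements of $J$. Each has mean zero and variance at least $1/4$. With $\Phi$ the normal distribution function, the Berry–Esseen theorem gives
$$\Pr_h[H_{g,h}(x)>t]\ge1-\Phi(2\varepsilon)-2/\sqrt m\ge\tfrac12-\varepsilon .$$
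Average over the local distribution of $x$ and over $g$. Since $k_0/(mb)$ is a constant multiple of $N$, this proves (2).

## Part 2: Upper bound on independence ratio

A *stable family of radius $R$* consists of a set $A\subset G$ with $|A|\ge\varepsilon|G|/2$ and local solutions $\tau_g$ on $B(g,R)$ for $g\in A$, subject to one condition. For every panel $\Pi$, the solutions $\tau_g$ with $g\in A\cap\Pi$ have at most $1/\gamma$ distinct restrictions to $\bigcap_{g'\in\Pi}B(g',R)$.

**Proposition 4.** *There is a constant $R$ such that, for every $s$, no stable family of radius $R$ exists.*

We first show that a large independent set yields a stable family. We then prove the proposition.

### From an independent set to a stable family

Suppose $I$ is independent and $|I|>\varepsilon N$. Vertices at the same site with $\max_xH_v(x)\le t$ form a clique. Discard all such vertices from $I$. This removes at most one per site and leaves at least $3\varepsilon N/4$. Now
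$$\max_x\big(H_u(x)+H_v(x)\big)>2t\qquad\text{for all }u,v\in I .$$
Indeed, for distinct vertices with overlapping windows this is non-adjacency. In the other cases the two maxima are attained simultaneously.

We use a monotone version of the Lipschitz function of [11]. For a real function $H$ on configurations, set
$$F(H)=\max_{v\in I}\ \min_x\big(H(x)-H_v(x)\big).$$
Then $F$ is nondecreasing and 1-Lipschitz in the supremum norm. For $v\in I$ we have $F(H_v)\ge0$ and $F(-H_v)<-2t$.

Let $\xi$ be an $m\times b'$ array of independent standard Gaussians. Put $h=2\Phi(\xi)-1$ entrywise, and $f_g(\xi)=F(H_{g,h})$. Rounding $h$ to $J$ gives a uniform table and changes the score by at most $1$.

Let $A$ be the set of sites at which $I$ contains at least a fraction $\varepsilon/4$ of the vertices. Then $|A|\ge\varepsilon|G|/2$. For $g\in A$, each of the events $f_g\ge-1$ and $f_g\le1-2t$ has probability at least $\varepsilon/4$. Since $t\ge2$,
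$$\operatorname{Var}f_g\ge(\varepsilon/4)^2(2t-2)^2\ge\varepsilon^4m/16.\tag{5}$$

For any site $g$, give the label $a$ of $W_i(g)$ the weight
$$w_g(i,a)=E\,\partial_{i,a}f_g=E[\xi_{i,a}f_g].$$
The slope of $2\Phi-1$ lies between $0$ and $1$, so $0\le\partial_{i,a}f_g\le1$ almost everywhere. Unused table entries have derivative zero. The weights have three properties.

**(W1)** *Pairwise inconsistent labels have total weight at most $1$.*

Raising their coordinates of $\xi$ by $z>0$ raises each score by at most $z$, because a configuration extends at most one of the labels. So $Ef_g$ rises by at most $z$. Differentiate at $z=0$. In particular, each window has total weight at most $1$.

**(W2)** *If $g,g'$ share a panel, then $\sum_{i,a}(w_g(i,a)-w_{g'}(i,a))^2\le4$.*

At most one window differs, so $|f_g-f_{g'}|\le2$. Apply Bessel's inequality to the orthonormal functions $\xi_{i,a}$.

**(W3)** *For $g\in A$, at least $\varepsilon^4m/32$ labels have weight above $2\gamma$.*

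This is Talagrand's argument [15]. Let $\mathcal O_z$ multiply the Hermite component of degree $k$ by $z^k$. Expansion in Hermite polynomials gives
$$\operatorname{Var}f_g=\sum_{i,a}\int_0^1\langle\partial_{i,a}f_g,\mathcal O_z\partial_{i,a}f_g\rangle\,dz .$$
Gaussian hypercontractivity [16] states that $\langle\phi,\mathcal O_z\phi\rangle\le\|\phi\|_{1+z}^2$ for $0\le z\le1$. A label of weight $w$ thus contributes at most
$$\int_0^1w^{2/(1+z)}dz\le w\int_0^1w^{(1-z)/2}dz\le\min\Big\{1,\frac{2w}{\ln(1/w)}\Big\}.$$
The total weight is at most $m$, so the labels with $w\le2\gamma$ contribute at most $\varepsilon^4m/32$. Comparison with (5) proves (W3).

Fix $g\in A$. By (W1), the labels in (W3) have at most $1/(2\gamma)$ distinct restrictions to $B(g,R)$. Some restriction $\tau_g$ is therefore shared by at least $2\gamma\varepsilon^4m/32\ge5\gamma^{-2}$ of them.

Let $g'$ share a panel with $g$. At most $1/(2\gamma)$ of these labels belong to the window that changes. By (W2), at most $4\gamma^{-2}$ of the others lose weight $\gamma$ or more. Hence $\tau_g$ is the restriction of a label whose weight at $g'$ exceeds $\gamma$.

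Now fix a panel and one site $g'$ in it. By (W1), the labels of weight above $\gamma$ at $g'$ have at most $1/\gamma$ restrictions to $B(g',R)$. So $(\tau_g)_{g\in A}$ is a stable family, and (3) follows from Proposition 4.

### Proof of Proposition 4

Suppose a stable family exists, with $R$ even and large. We spread it by random walks, read off a short list of local solutions at each site, and average each list over $\mathbb F_p$. The result will contradict (E1).

Assignments to large balls go back to Dinur [17], and consistent short lists appear in the agreement theorems of [18,19]. The averaging is an approximate form of the transfer map of a covering.

*Step 1: a random walk keeps the solution with probability bounded below.* Divide the members of $A$ in each panel into at most $1/\gamma$ classes, according to their restrictions. As long as some nonempty class has fewer than $(\varepsilon\gamma/4n)q$ members, delete those members from $A$. There are at most $n|G|/(q\gamma)$ classes, so at least $\varepsilon|G|/4$ sites survive.

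Extend each $\tau_g$ arbitrarily to a configuration. A *field* $u$ assigns to each site a signed measure $u_g$ on configurations. Write $u_g[B]$ for its marginal on $B$. Let $u^0_g$ be the point mass at $\tau_g$ if $g$ survives, and zero otherwise.

With $g$ uniform in $G$ and $r$ uniform in $\{1,\dots,R/2\}$, define the positive semidefinite form
$$\langle u,v\rangle=E_{g,r}\sum_\tau u_g[B(g,r)](\tau)\,v_g[B(g,r)](\tau)=E_g\sum_{x,x'}u_g(x)v_g(x')\,\chi_g(x,x').$$
Here $\chi_g(x,x')$ is the fraction of radii $r$ for which $x=x'$ on $B(g,r)$.

Let $P_i$ average a field over the panels of direction $i$, and let $T=P_n\cdots P_1$. Thus $(Tu)_g$ is the mean of $u_{g'}$ over the endpoint $g'$ of an $n$-step random walk from $g$.

From a surviving site, every step stays in the surviving part of its class with probability at least $\varepsilon\gamma/4n$. If all $n$ steps do so, the first and last solutions agree on $B(g,R-n)\supset B(g,R/2)$. Since $\chi_g\ge0$ and $\|u^0\|\le1$,
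$$\|Tu^0\|\ge\langle u^0,Tu^0\rangle\ge\kappa.\tag{6}$$

*Step 2: further walking gives an almost invariant field.* We have $|\chi_g-\chi_{g'}|\le2\,\mathrm{dist}(g,g')/R$. Suppose a permutation $\pi$ of $G$ moves each site by at most $e$, and $\|u_g\|_1\le2$ for all $g$. Then
$$\big|\,\|u\circ\pi\|^2-\|u\|^2\,\big|\le8e/R.\tag{7}$$

Any two directions $i\ne j$ generate a permutation group of order at most $q^3$. Supplement A shows that
$$\|(1-P_i)P_ju\|\le\|(1-P_i)u\|+q^{-1/2}\|(1-P_j)u\|\tag{8}$$
for every positive semidefinite form invariant under that group. Average our form over the group and apply (7). It follows that our form satisfies (8) up to an additive error $O(R^{-1/2})$, for all fields of sub-probability measures.

Put $\mathcal E(u)=\sum_i\|(1-P_i)u\|$ and $\theta=n^2q^{-1/2}\le\kappa/(16n^2)$. First ignore the error. Applying $P_j$ sets the $j$th summand to zero, and raises each other summand by at most $q^{-1/2}$ times the old $j$th summand. So $\mathcal E$ does not increase, and after all $n$ projections each summand is at most $nq^{-1/2}\mathcal E(u)$. Each projection moves the field by at most $\mathcal E(u)$.

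Thus $\mathcal E(Tu)\le\theta\mathcal E(u)$ and $\|Tu-u\|\le n\mathcal E(u)$. Iterating gives
$$\mathcal E(T^ku)\le\theta^k\mathcal E(u),\qquad\|T^ku-Tu\|\le2n\theta\,\mathcal E(u).\tag{9}$$
This uses only the triangle inequality and a number of instances of (8) bounded in terms of $k$ and $n$. So (9) holds for $u^0$ up to an error $O_k(R^{-1/2})$.

From now on $u=T^ku^0$. We write $o(1)$ for a quantity that tends to zero when first $R\to\infty$ and then $k\to\infty$, uniformly in $s$ and in the family. Since $\mathcal E(u^0)\le2n$, (6) and (9) give
$$\|u\|\ge\tfrac34\kappa-o(1)\ge\kappa/2,\qquad\mathcal E(u)=o(1).$$

A multiplication $\pi$ in direction $i$ fixes $P_iu$, so (7) gives $\|u\circ\pi-u\|\le2\mathcal E(u)+o(1)$. The map $g\mapsto g'=a_\alpha ga_\beta$ is a composition of $e=n\ell$ such multiplications. Using (7) again, for all $\alpha,\beta$ we get
$$E_{g,r}\big\|u_g[B(g,r)]-u_{g'}[B(g,r)]\big\|_2^2=o(1).\tag{10}$$

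*Step 3: the lists at the two sites of an equation match.* Put $\sigma=\kappa^2/16$ and choose $\zeta$ uniformly in $[\sigma,2\sigma]$. Define
$$\Lambda(g,B)=\{\tau\in\Sigma^B:u_g[B](\tau)>\zeta\},\qquad\Lambda_g=\Lambda(g,B(g,r)).$$
Each list has fewer than $1/\sigma<p$ members. If $nk\le R/2$, the members of $\Lambda_g$ are local solutions, because each comes from a site within distance $nk$ of $g$.

Take a random equation, with sites $g$ and $g'$. At most $2/\sigma$ assignments have mass above $\sigma$ in one of the two marginals in (10). For each of them, $\zeta$ separates the two masses with probability at most their difference divided by $\sigma$. Hence $\Lambda_g=\Lambda(g',B(g,r))$ with probability $1-o(1)$.

Next consider any increasing chain of sets $B_1\subset B_2\subset\cdots$. Under restriction, the lists $\Lambda(g',B_j)$ form the levels of a forest. Its leaves are disjoint events of mass above $\sigma$. There are thus at most $1/\sigma$ leaves and at most $1/\sigma$ branching nodes. So restriction is a bijection at all but $2/\sigma$ steps of the chain.

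For each residue of $r$ modulo $2e$, apply this to the chain
$$B(g',r-e)\subset B(g,r)\subset B(g',r+e)\subset B(g,r+2e)\subset\cdots,$$
and to the same chain with $g$ replaced by $g'$. For all but a constant number of radii, we have $r\ge e$, and both $\Lambda(g',B(g,r))$ and $\Lambda_{g'}$ restrict bijectively onto $\Lambda(g',B(g',r-e))$.

Call the equation *matched* if $r\ge e$ and the multisets $\{\tau(g'):\tau\in\Lambda_g\}$ and $\{\tau(g'):\tau\in\Lambda_{g'}\}$ coincide. We have shown that this has probability $1-o(1)$ over $r$, $\zeta$ and the equation.

*Step 4: averaging the lists.* Let $\nu=\nu(r,\zeta)$ be the fraction of sites with a nonempty list. The squared $\ell^2$ norm of a sub-probability measure is at most its largest atom. Thus $\|u\|^2\ge4\sigma$ implies $E\nu\ge2\sigma$, and so $\Pr[\nu\ge\sigma]\ge\sigma$. We can therefore fix $r$ and $\zeta$ so that $\nu\ge\sigma$ and only a fraction $o(1)$ of the equations are unmatched.

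Averaging over $g\mapsto a_\alpha ga_\beta$ has norm at most $1/2$ on functions of mean zero (Supplement A). So at least a fraction $\nu(1-\nu)/2$ of the equations join a nonempty list to an empty one. These are unmatched, which forces $\nu=1-o(1)$.

At every site with a nonempty list put
$$x_g=\frac1{|\Lambda_g|}\sum_{\tau\in\Lambda_g}\tau(g)\in\Sigma,$$
and put $x_g=0$ elsewhere. The division is possible because $|\Lambda_g|<p$.

Consider a matched equation with nonempty lists. The pair $(x_g,x_{g'})$ is the average of the pairs $(\tau(g),\tau(g'))$ over $\tau\in\Lambda_g$. Each of these satisfies the affine equation (1), so their average does too.

Hence $x$ violates only a fraction $o(1)$ of the equations. Taking $k$ large, and then $R$ large, contradicts (E1). This proves Proposition 4 and completes the proof of Theorem 1. ∎

## Discussion

On the graphs of Theorem 1, SoS of linear degree does essentially no better than a maximal matching, although the true ratio is nearly zero. Passing to complements of independent sets gives an explicit integrality gap of $2-O(\varepsilon)$ for vertex cover.

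Girth $L$ forces $N_{\rm cc}\ge(1-1/L)N/2-1$. With $L\to\infty$, Theorem 2(i) therefore keeps the asymptotic failure of cycle-chain refutation found in [1], while lowering the true ratio to any fixed $\varepsilon$. Theorem 2(ii) shows that, even at maximum degree three, SoS can miss all but a fraction $\varepsilon$ of the distance from $1/2$. In Theorem 3 the exponent of the gap approaches the best possible value $1$, since $N^*\ge N/(d+1)$ always holds.

The constants are extremely large, so the graphs are not practical benchmarks. We do not obtain logarithmic girth and linear refutation degree at the same time. The results concern SoS and the methods it simulates, and not all algorithms: Gaussian elimination refutes (1). Whether SoS of high degree fails on the inverse graphs themselves is not settled here.

# Supplemental Material

## A. The group and its averaging operators

The groups and the angle estimate follow [12,13], which build on [20].

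*Orders.* Every element of $G$ is congruent to $1$ modulo $X$. So $|G|$ is a power of $q$, and it grows by a factor at most $q^{m^2}$ when $s$ increases by one.

Write $e_{ij}(z)=1+zE_{ij}$. For distinct $i,j,k$ we have $[e_{ij}(z),e_{jk}(z')]=e_{ik}(zz')$, which gives $e_{32}(X^{m-1})\in G$. Commutators with $e_{23}(X)$ and then $e_{32}(X^{m-1})$ turn $e_{12}(z)$ into $e_{12}(zX^m)$. Thus $G$ contains every $e_{12}(X^{1+km})$, and $|G|\ge q^{(s-1)/m}$.

In the index order $i+1,\dots,i+m$, the elements of $U_i$ are unitriangular, with $k$th superdiagonal in $\mathbb F_qX^k$. Hence $|U_i|\le q^{m(m-1)/2}$.

*Proof of (8).* Divide by the null space of the form and complexify, to obtain a unitary representation. If the two directions commute, (8) is immediate. Otherwise they come from consecutive subgroups acting on the same side, and generate a quotient of the Heisenberg group of order $q^3$.

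By Minkowski's inequality it suffices to treat irreducible representations. In dimension one the projections commute. In dimension $q$, one generator acts as a cyclic shift and the other as multiplication by a nontrivial character. Then $P_i$ and $P_j$ project onto unit vectors with inner product $q^{-1/2}$.

On the orthogonal complement of these two vectors, $P_j=0$. On their span, $1-P_i$ and $1-P_j$ are rank-one projections at the same angle. There (8) follows from
$$(1-P_i)P_j=(1-P_i)-(1-P_i)(1-P_j).$$

*Expansion.* In the ordinary space $\ell^2(G)$, the derivation of (9) is exact. It applies equally to the product $T'$ of the $m$ left projections, or of the $m$ right projections, in any order. The corresponding $\mathcal E$ is a norm on functions of mean zero, since the $K_i$ generate $G$.

For $u$ of mean zero, (9) therefore gives $T'^ku\to0$, and then $\|T'u\|\le2n^2\theta\|u\|\le\|u\|/2$. Consequently, averaging over $g\mapsto a_\alpha g$, or over $g\mapsto ga_\beta$, has norm at most $2^{-\ell}$ on functions of mean zero.

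## B. The linear system

The system comes from a quantum Tanner code [21], with the all-ones vector planted as in [7]. Properties (E1) and (E2) are those exploited in [6,7]. We prove them for our group by a counting argument in the style of [22,23].

*The codes.* Write $|y|$ for Hamming weight. Let $C_1\boxplus C_2$ be the set of matrices $c+r$, where the columns of $c$ lie in $C_1$ and the rows of $r$ lie in $C_2$. The pair is *$\rho$-product-expanding* if every such matrix $y$ has a decomposition in which the nonzero columns of $c$ and the nonzero rows of $r$ together number at most $|y|/(\rho\Delta)$.

Kalachev and Panteleev [24, Theorem 1] prove the following. For a fixed finite field there is $0<\rho\le1$ such that two independent uniformly random codes of length $\Delta$, of prescribed dimensions at most $2\Delta/3$, are $\rho$-product-expanding with probability tending to one as $\Delta\to\infty$.

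Take both dimensions to be $\lfloor\Delta/2\rfloor$. The theorem applies to $(C_1,C_2)$ and to $(C_1^\perp,C_2^\perp)$.

With probability tending to one, $C_1$ and $C_2^\perp$ also each contain a word with no zero entry. Indeed, such words span $(p-1)^{\Delta-1}$ one-dimensional subspaces, and each lies in the code with probability $\Omega(p^{-\Delta/2})$. The expected number tends to infinity and the events are pairwise negatively correlated, so Chebyshev's inequality applies.

Rescaling coordinates preserves product expansion. Put $\lambda=\rho^2/20$. We can thus fix $\ell$ with $2^{-\ell}\le\lambda$, and codes such that both pairs are $\rho$-product-expanding, $\mathbf 1\in C_1$ and $\mathbf 1\in C_2^\perp$. We take the lexicographically first such pair, which is a search of constant size.

*Grids and lines.* Call the triples $(g,\alpha,\beta)$ *squares*. For $i,j\in\{0,1\}$, the *$ij$-grid at $v\in G$* consists of the squares with $a_\alpha^i\,g\,a_\beta^j=v$. It is indexed by $(\alpha,\beta)$.

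Row $\alpha$ of the $0j$-grid at $v$ is also row $\alpha$ of the $1j$-grid at $a_\alpha v$. Call it a *$j$-row*. Column $\beta$ of the $i0$-grid at $v$ is also column $\beta$ of the $i1$-grid at $va_\beta$. Call it an *$i$-column*. Rows and columns are *lines*. Each line lies in two grids, and each square lies in four grids and on four lines.

Let $\mathcal C_i$ be the space of words on squares whose $i$-columns lie in $C_1$. Let $\mathcal R_j$ be the space of words whose $j$-rows lie in $C_2$. Write (1) as $Mx=\mathbf 1$. Then
$$\operatorname{im}M=(\mathcal C_0\cap\mathcal R_0)+(\mathcal C_1\cap\mathcal R_1).$$

**Lemma B1.** *Let $c_i\in\mathcal C_i$ and $r_j\in\mathcal R_j$ have, in total, at most $\lambda|G|$ nonzero lines of their respective kinds. Put $z=c_0+c_1+r_0+r_1$. Then there are $t_{ij}\in\mathcal C_i\cap\mathcal R_j$ with*
$$\sum_i|c_i-t_{i0}-t_{i1}|+\sum_j|r_j+t_{0j}+t_{1j}|\le20\rho^{-2}|z| .$$

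*Proof.* Modify the four words by the $t_{ij}$ that minimize the number $k$ of nonzero lines. This preserves $z$, and $k\le\lambda|G|$. Call these lines *active*. Let $k_v$ count the active lines in a grid $v$, and let $S=\sum_vk_v^2$.

If $\phi,\phi'\ge0$ are each supported on at most $\lambda|G|$ sites, expansion gives
$$\sum_{g,\alpha}\phi(g)\phi'(a_\alpha g)\le\lambda\Delta\sum_g\big(\phi(g)^2+\phi'(g)^2\big),$$
and likewise for right multiplication. Apply this to the active columns with a fixed index, and to the active rows with a fixed index. It shows that at most $\lambda\Delta k$ squares have both columns active or both rows active. Applied to the numbers $k_v$, it gives $\sum k_vk_w\le2\lambda\Delta S$, where the sum is over all lines and $v,w$ are the two grids of a line.

Call a square *special* if $z$ is nonzero on it, or both its columns are active, or both its rows are active. There are at most $Z=|z|+\lambda\Delta k$ special squares. Let $Z_v$ count those in $v$.

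By minimality and product expansion, $c_i+r_j$ has at least $\rho\Delta k_v$ nonzero entries on an $ij$-grid $v$. Consider such an entry that is not special. There $c_{1-i}+r_{1-j}$ is nonzero too. So the entry is the crossing of an active line of $v$ with a perpendicular active line of the other grid through that line. Hence
$$\rho\Delta k_v\le Z_v+\sum_{\text{active lines }vw}k_w .$$

Summing over $v$ gives $2\rho\Delta k\le4Z+S$. Multiplying by $k_v\le2\Delta$ before summing gives $\rho\Delta S\le8\Delta Z+4\lambda\Delta S$, so $S\le16Z/\rho$. Therefore
$$2\rho\Delta k\le20Z/\rho=20|z|/\rho+\rho\Delta k .$$
The total weight of the four words is at most $\Delta k\le20\rho^{-2}|z|$. ∎

**Lemma B2.** *Let $\{j,j'\}=\{0,1\}$ and $|y|\le\lambda|G|/(4\Delta)$. Suppose $y$ lies in $C_1\boxplus C_2$ on all but $e$ of the grids of types $0j$ and $1j'$. Then $y$ is within distance $21\Delta^2e/\rho^2$ of $(\mathcal C_0\cap\mathcal R_{j'})+(\mathcal C_1\cap\mathcal R_j)$.*

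*Proof.* Decompose $y$ on each non-exceptional grid of these types that meets its support. This gives
$$y=c_0+r_j+y_0=-(c_1+r_{j'})+y_1,$$
with at most $4\Delta|y|$ nonzero lines and $|y_0|+|y_1|\le\Delta^2e$. Lemma B1 applies with $z=y_1-y_0$. It places $y$ within the stated distance of $t_{0j'}-t_{1j}$. ∎

Set $\mu=\lambda/(4\Delta^3)$ and $Q=42\Delta^2/\rho^2$. Both $\mathbf 1$ and $\operatorname{im}M$ lie in
$$\mathcal Z=(\mathcal C_0+\mathcal R_1)\cap(\mathcal C_1+\mathcal R_0).$$

*Proof of (E1).* Suppose $x$ violates at most a fraction $\mu$ of the equations. Apply Lemma B2 to $y=\mathbf 1-Mx\in\mathcal Z$, with $j=1$ and $e=0$. It gives $y\in\operatorname{im}M$, so $\mathbf 1\in\operatorname{im}M$. Every word of $\operatorname{im}M$ has coordinate sum zero, because $\mathbf 1\in C_2^\perp$. But the coordinate sum of $\mathbf 1$ is $|G|\Delta^2$, a power of $q$, which is nonzero in $\mathbb F_p$. ∎

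*Proof of (E2).* Let $y$ be the vector of coefficients. If $\psi(x)=y\cdot Mx$ depends on $k$ sites, then $y$ lies in $(C_1\otimes C_2)^\perp=C_1^\perp\boxplus C_2^\perp$ on all but $2k$ grids of types $00$ and $11$. Apply Lemma B2 to the dual codes, with $j=0$. It places $y$ within distance $Qk$ of a word in
$$(\mathcal C_0^\perp\cap\mathcal R_1^\perp)+(\mathcal C_1^\perp\cap\mathcal R_0^\perp)=\mathcal Z^\perp .$$
Subtracting that word from $y$ changes neither side of the equation. ∎

## C. Large girth and degree three: proof of Theorem 2

We use the graphs of Lubotzky, Phillips and Sarnak [25]. Let $p_0\equiv1\pmod4$ and $P\equiv1\pmod{4p_0}$ be primes, with $P$ large. They give an explicit symmetric set $S$ of $p_0+1$ generators of $\Gamma=\mathrm{PSL}_2(\mathbb F_P)$. Its Cayley graph has girth at least $2\log_{p_0}P$, and all eigenvalues but the largest have absolute value at most $2\sqrt{p_0}$.

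*(i)* Apply Theorem 1 with $\varepsilon/2$, and take the first sufficiently large $\mathcal G_s$ with $c|\mathcal G_s|\ge D$. We may assume $c\le1$. This graph has between $D$ and $O(D)$ vertices, and its degree is at most a constant $d$. Color its edges properly with $1,\dots,2d$.

Fix $p_0$ with $2\sqrt{p_0}/(p_0+1)\le\varepsilon/2$. For a large constant $C'$, the prime number theorem for progressions provides a suitable $P\in[C'^L,2C'^L]$.

Every nonempty reduced word in $S$ of length below $L$ is nontrivial in $\Gamma$, so it fixes at most two points of the projective line. Choose a nonzero vector $\mathbf v$ whose line is fixed by none of these words. Choose $\mathbf w\ne0$ with $\mathbf w^T\mathbf v=0$, and put $z_j=1+j\xi\,\mathbf v\mathbf w^T$ for a parameter $\xi\in\mathbb F_P$.

Replace each vertex by a copy of $\Gamma$. For an edge $uv$ of color $j$, join $(u,x)$ to $(v,z_jaz_j^{-1}x)$ for all $a\in S$ and $x\in\Gamma$.

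We exclude short cycles by counting roots, as in [26]. A cycle of length below $L$ cannot use a single color, by the girth of the Cayley graph. Group its edges into maximal runs of one color. This gives a relation
$$\prod_iz_{j_i}c_iz_{j_i}^{-1}=1,$$
where cyclically consecutive colors differ and each $c_i$ is a nonempty reduced word of length below $L$.

Lift the product to $\mathrm{SL}_2$. Its trace is a nonconstant polynomial in $\xi$ of degree below $L$, with leading coefficient
$$\prod_i(j_{i+1}-j_i)\,\mathbf w^Tc_i\mathbf v\ne0 .$$
It equals $\pm2$ for at most $2L$ values of $\xi$. There are at most $(2d(p_0+1))^L$ words to consider. If $C'$ is large, some $\xi$ therefore gives girth at least $L$. Trying every $\xi$ takes time polynomial in $N$.

Giving $(v,x)$ the variable $y_v$ preserves the lower bound on $N_D/N$. Given an independent set, mark the vertices of $\mathcal G_s$ in whose copy of $\Gamma$ it has density above $\varepsilon/2$. By the expander mixing lemma, the marked vertices are independent. So the independence ratio is at most $\varepsilon/2+\varepsilon/2$.

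*(ii)* Take the graph from (i) with parameter $\varepsilon/4$, and let $d'$ be its degree bound. Replace each vertex $v$ by a path on $2d'-1$ vertices, and attach the edges at $v$ to distinct odd positions. The maximum degree is now at most three, and the girth has not decreased.

An independent set has at most $d'$ vertices on a path, with equality only if it takes all odd positions. So the new independence number is at most $(d'-1)N+N^*$, where $N$ and $N^*$ refer to the old graph. Giving odd positions the variable $y_v$ and even positions $1-y_v$ yields SoS value at least $(d'-1)N+N_D$. The claim follows with $\eta=1/(4(2d'-1))$. ∎

## D. Dependence on the maximum degree: proof of Theorem 3

We combine derandomized graph products [9] with sparsification in the spirit of [27]. Take $\mathcal G_s$ with $\varepsilon=3^{-4/\eta}/8$, and let $d_0$ bound its degree. Put
$$k=\lfloor\eta\log_3d\rfloor,\qquad d_1=\lfloor d/(kd_0)\rfloor,\qquad\delta=200\,(\ln d_1)/d_1 .$$
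By Supplement A, there is a constant-size list of elements of $G$ whose left averaging operator has norm $\lambda'$ on functions of mean zero, with $k\lambda'^2/\varepsilon^2\le1/d$.

*Vertices.* The new vertices are the tuples $((b_1g,h_1),\dots,(b_kg,h_k))$, counted with multiplicity. Here $g$ ranges over $G$, each $b_i$ over the list, and each $h_i$ over all tables. Let $V_{v,i}$ be the set of tuples with $i$th entry $v$. These sets all have the same constant size $M$. By repeating every tuple equally often, we make $M$ as large as needed in terms of $d$ and $L$.

*Edges.* For each edge $uv$ of $\mathcal G_s$ and each $i$ in turn, we add a bipartite graph between $V_{u,i}$ and $V_{v,i}$ with three properties:

- its maximum degree is at most $d_1$;
- it creates no cycle of length below $L$;
- any two subsets of density at least $\delta$, one on each side, are joined by an edge.

The total degree is then at most $d$.

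To see that such a graph exists, choose each pair independently with probability $d_1/(8M)$. By the Chernoff bound, two given sets of size $\lceil\delta M\rceil$ span fewer than $\delta^2d_1M/16$ edges with probability at most $e^{-\delta^2d_1M/64}$. There are at most $(e/\delta)^{2\lceil\delta M\rceil}$ such pairs of sets. So, with probability tending to one as $M\to\infty$, every pair spans at least $M/d_1$ edges.

The expected number of new edges with an endpoint of new degree above $d_1$ is at most $Md_12^{-d_1}$. A short cycle with $j$ new edges is determined by $j$ old paths of length below $L$, each starting in one of the two sets. There are at most $(2MLd^L)^j$ choices, each present with probability $(d_1/8M)^j$. So the expected number of new short cycles is bounded independently of $M$.

For large $d_1$ and $M$, some outcome can therefore be repaired by deleting fewer than $M/d_1$ new edges. Since $M$ is constant, exhaustive search finds a suitable bipartite graph, and the whole construction takes polynomial time.

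*Lower bound on refutation.* Give each tuple the product of the functions $y_v$ of its entries. These products depend on boundedly many sites, and adjacent ones have product zero. Let $Y_g$ be the mean of $y_{(b_1g,h)}$ over $b_1$ and $h$. It also depends on boundedly many sites, so Jensen's inequality applies to its local distribution. By (4), for some $c>0$,
$$N_{cN}/N\ge E_g\tilde E\,Y_g^k\ge(\tfrac12-\varepsilon)^k\ge3^{-k}\ge d^{-\eta}.$$

*Upper bound on independence ratio.* Let $I$ be independent. Let $A_i$ be the set of $v$ for which $I$ has density at least $\delta$ in $V_{v,i}$. Each $A_i$ is independent in $\mathcal G_s$, so it has density at most $\varepsilon$.

For each $i$, at most $\delta N$ tuples of $I$ have their $i$th entry outside $A_i$. Hence at most $2\delta N$ tuples of $I$ have $k/2$ or more such entries.

By Chebyshev's inequality, for all but a fraction $k\lambda'^2/\varepsilon^2\le1/d$ of the sites $g$, each entry lies in its $A_i$ with conditional probability at most $2\varepsilon$. Given such a $g$, the entries are independent. So more than half of them lie in their sets with probability at most
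$$2^k(2\varepsilon)^{k/2}=3^{-2k/\eta}\le1/d .$$
Altogether, $N^*/N\le2\delta+2/d\le C(\ln d)^2/d$. ∎
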